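# Isometric Symmetries and the Conservation Laws of Momentum Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with momentum is a damped mechanical system, so Noether's theorem attaches a conserved charge to every isometric symmetry of a network. Whether other conservation laws exist has remained open beyond wide two-layer linear networks and small architectures checked by computer. We prove that there are none for linear networks of any depth, for multi-head and grouped-query attention, and for models whose only symmetries are rescalings. For linear networks we require only that no hidden width is one and that input and output are not both scalar. The classification also holds for the heavy-ball iteration at any step size. It rests on two facts about analytic models: the velocity gradient of a law preserves the entire hierarchy of tangent kernels, and every direction preserving this hierarchy preserves Hessian spectra. We also show that the converse to Noether's theorem fails for general models.

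## 1 Introduction

A conservation law is a quantity that training leaves unchanged for every dataset. It records information about the initialization that no data can erase. For gradient flow, complete lists of such quantities are now known for many architectures. Networks are usually trained with momentum, however, and there the picture is incomplete.

Marcotte et al. (2024) began the systematic study of this case. They showed that balancedness is lost and that linear networks conserve certain angular momenta instead. They also concluded that these are the only laws of linear networks and that ReLU networks have none. To our knowledge, these conclusions have been proved for sufficiently wide two-layer linear networks, and otherwise rest on computer algebra at small sizes. A general proof amounts to a converse of Noether's theorem, and it must exclude laws with arbitrary dependence on time and velocity.

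Our starting point is an idea of Nguyen and Montúfar (2026) for gradient flow. The gradient of a law is an infinitesimal symmetry subject to an integrability condition, so knowing the symmetries constrains the laws. In their setting the condition is closedness. We find a condition of a different kind for momentum: the symmetry must also preserve all iterated inner products of gradients. This condition is rigid enough to handle deep linear networks without first classifying their functional symmetries.

### 1.1 Main contributions

- We show that every law of momentum training yields a symmetry of the tangent hierarchy (Theorem 5), and that such symmetries preserve Hessian spectra (Theorem 6).
- We determine all laws of deep linear networks (Theorem 8), of grouped-query attention (Corollary 9), and of models with only rescaling symmetries (Proposition 10).
- We prove that the heavy-ball iteration has the same global laws as the continuous dynamics (Proposition 2).
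- We give a network with a nonconstant law and no continuous isometric symmetry (Proposition 3).

### 1.2 Related works

**Conservation laws in gradient flow.** Marcotte et al. (2023) count laws through the Lie algebra generated by the gradients. Attention layers are treated by Tran et al. (2026) and by Nguyen and Montúfar (2026). Two recent preprints cover further architectures (*Beyond Homogeneity*, 2026), and deep linear networks and gradient descent (*Lost in Discretization*, 2026).

**Conservation laws with momentum.** Noether charges for inertial training appear in Głuch and Urbanke (2021), Tanaka and Kunin (2021), and Kim (2026). The closest work is Marcotte et al. (2024). Our Proposition 1 is a version of their characterization, and the charges in Theorem 8 are theirs. Our contribution there is completeness. França et al. (2020) show that the heavy-ball iteration is conformally symplectic, which is the structure behind Proposition 2.

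**Mechanical control and Riemannian foliations.** The bracket used in Section 3 is the gradient form of the symmetric product of Crouch (1981) and Lewis and Murray (1997). Theorem 6 is related to the theorem of Wang (1987) on transnormal functions. Its proof adapts the focal point argument of Alexandrino and Radeschi (2015) to a setting where no singular foliation is given in advance. Generating invariants with Laplacians follows Mendes and Radeschi (2020).

## 2 Preliminaries

Let $\Theta\subset\mathbb R^D$ be open and connected. A model $G(\theta,x)$ takes values in a Euclidean space, which may depend on $x$, and is real analytic in $\theta\in\Theta$. We call the coordinates $G_i(\cdot,x)$ its *output functions* and set

$$W_\theta=\operatorname{span}_{i,x}\{\nabla_\theta G_i(\theta,x)\}.$$

The vectors in $W_\theta^\perp$ are the infinitesimal symmetries at $\theta$. We write $|\cdot|$ for Euclidean and Frobenius norms.

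**Assumption 1.** The loss $\ell(z,y)$ is smooth in $z$. For every $z$, the vectors $\nabla_z\ell(z,y)$ affinely span the output space as $y$ varies.

The square loss and the binary logistic loss satisfy this assumption. Let $\mathcal L_{\mathcal D}$ be the empirical loss of a dataset $\mathcal D$. We study the momentum flow

$$\ddot\theta+\tau(t)\dot\theta=-\nabla\mathcal L_{\mathcal D}(\theta),\tag{1}$$

where $\tau$ is smooth. Constant $\tau$ gives the heavy-ball flow, and $\tau=3/t$ gives Nesterov's flow (Su et al., 2016).

### 2.1 Conservation laws

A *conservation law* is a smooth function of $(t,\theta,\dot\theta)$, defined on an open set, that is constant along every solution segment of (1) in that set, for every dataset. The friction can be removed by the change of variables

$$\rho(t)=\exp\int_{t_0}^t\tau,\qquad s=\int_{t_0}^t\rho^{-1},\qquad p=\rho(t)\dot\theta .$$

We call $(s,\theta,p)$ a *state*. All proofs are in the appendix.

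**Proposition 1.** *A smooth function $h(s,\theta,p)$ is a conservation law if and only if*

$$\partial_sh+\langle p,\nabla_\theta h\rangle=0,\qquad \nabla_ph\in W_\theta^\perp .\tag{2}$$

From now on, a *law* is any local smooth solution of (2). A family of laws is *complete* if there is an open dense set of states on which their differentials span a space of constant dimension $N$ that contains the differential of every law. By the constant rank theorem, every law is then a function of $N$ members of the family near each of these states.

The same system governs the heavy-ball iteration

$$\theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta\nabla\mathcal L_{\mathcal D_k}(\theta_k),\qquad k\ge1,$$

with fixed $0<\beta<1$ and $\eta>0$. A *discrete law* is a sequence of smooth functions $h_k$ on $\mathbb R^{2D}$ such that $h_k(\theta_k,\theta_{k+1})$ does not depend on $k\geq 0$, for all $\theta_0,\theta_1$ and all minibatches $\mathcal D_k$.

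**Proposition 2.** *Let $\Theta=\mathbb R^D$ and use the square loss. The discrete laws are exactly the sequences*

$$h_k(\theta_k,\theta_{k+1})=h\Big(\frac{1-\beta^k}{1-\beta},\ \theta_k,\ \beta^{-k}(\theta_{k+1}-\theta_k)\Big),$$

*where $h$ solves (2) on $\mathbb R\times\mathbb R^{2D}$.*

### 2.2 Isometric symmetries and Noether charges

An *isometric symmetry* is a vector field $\theta\mapsto\xi\theta+c$, with $\xi$ skew-symmetric, that lies in $W^\perp$ everywhere. Its *Noether charge* $\langle\xi\theta+c,p\rangle$ solves (2). When $c=0$ we denote the charge by $\mu_\xi$, so that

$$\nabla_p\mu_\xi=\xi\theta,\qquad\nabla_\theta\mu_\xi=-\xi p .$$

A pure translation $c$ gives the further law $\langle c,\theta-sp\rangle$.

### 2.3 A law without an isometric symmetry

One might expect all laws to be functions of these quantities. The following example shows that a converse to Noether's theorem must use the architecture.

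Let $\mathbb O\cong\mathbb R^8$ be the octonions, with orthonormal basis $w_1,\dots,w_8$. Consider the two-layer linear network

$$G(\theta,x)=(u\bar v)x,\qquad\theta=(u,v)\in\mathbb O^2,\quad x\in\mathbb O .$$

Define $P_0(u,v)=(u,-v)$ and $P_i(u,v)=(w_iv,\bar w_iu)$ for $1\le i\le8$.

**Proposition 3.** *This network has no nonzero isometric symmetry, but it has the nonconstant law*

$$h=|\theta|^2|p|^2-\sum_{i=0}^8\langle P_i\theta,p\rangle^2 .$$

The underlying geometry is classical. The law measures the velocity along the fibers of the Hopf fibration $S^{15}\to S^8$, which are not orbits of a group of isometries (Gluck et al., 1986). Totally geodesic fibers of a Riemannian submersion are known to give quadratic first integrals of this kind (Heil et al., 2016).

## 3 Conservation Laws and the Tangent Hierarchy

By (2), the velocity gradient of a law is an infinitesimal symmetry. We now restrict which symmetries can arise in this way. For functions of $\theta$, write

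$$\Gamma(\phi,\psi)=\langle\nabla\phi,\nabla\psi\rangle .$$

Applied to output functions, $\Gamma$ gives the neural tangent kernel. Iterating it gives, among other functions, the higher kernels of Huang and Yau (2020).

**Definition 4.** The *tangent hierarchy* $\mathcal H$ is the smallest vector space that contains the output functions and is closed under $\Gamma$. Put

$$S_\theta=\{\nabla\phi(\theta):\phi\in\mathcal H\}\supset W_\theta .$$

A parameter is *regular* if $\dim S_\theta$ is maximal. An analytic function on an open subset of $\Theta$ is *basic* if its gradient lies in $S$ at every regular point of its domain.

Regular parameters form an open dense set. Near a regular parameter, choose $\phi_1,\dots,\phi_r\in\mathcal H$ whose gradients form a basis of $S$. The basic functions are locally the analytic functions of $\phi_1,\dots,\phi_r$. They are therefore closed under analytic operations and under $\Gamma$.

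**Theorem 5.** *Let $h$ be a law defined near a state $(s,\theta,p)$ with $\theta$ regular. The following hold at this state.*

1. *$\nabla_ph\in S_\theta^\perp$.*
2. *If $\nabla_ph=0$, then $\langle\nabla_\theta h,\nabla\phi(\theta+X)\rangle=0$ for every basic $\phi$ defined near $\theta$ and every sufficiently small $X\in S_\theta$.*
3. *At most $2\dim S_\theta^\perp$ laws have linearly independent differentials.*

The bound in the third part is attained by models whose symmetries are all translations. The second part is our main tool for completeness. Once a Noether charge has been subtracted to cancel $\nabla_ph$, the single remaining vector $\nabla_\theta h$ must be a symmetry direction along a whole affine slice of parameter space.

## 4 Rigidity and Inheritance

To apply Theorem 5 we need to compute $S$. For deep models, repeated use of $\Gamma$ produces unwieldy sums over layers. The next result supplies an operation that lowers degrees.

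**Theorem 6 (Rigidity).** *Let $\Theta=\mathbb R^D$, and let $\psi$ be basic and defined on all of $\mathbb R^D$. The eigenvalues of $\nabla^2\psi$ are constant along every curve of regular parameters tangent to $S^\perp$. In particular, the Laplacian $\Delta\psi$ is basic.*

The hypothesis must be global. The distance to an analytic plane curve satisfies $\Gamma(\psi,\psi)=1$ on one side of the curve, yet its Laplacian usually varies along its level sets.

We also use a momentum version of the inheritance principle of Nguyen and Montúfar (2026).

**Proposition 7 (Inheritance).** *Let $g^1,\dots,g^k$ be models on $\Theta_1,\dots,\Theta_k$ with distributions $W^1,\dots,W^k$. Let $G$ be a model on $\prod_j\Theta_j$ such that $W=W^1\oplus\dots\oplus W^k$ on a dense set. Then complete families of laws for the $g^j$ together form a complete family for $G$.*

## 5 Application to Neural Networks

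Our main result concerns deep linear networks. Write $\operatorname{skew}(A)=A-A^\top$ and $a_+=\max(a,0)$.

**Theorem 8 (Deep linear networks).** *Let $G(\theta,x)=U_L\cdots U_1x$, with $L\ge2$ and $U_l\in\mathbb R^{n_l\times n_{l-1}}$. Assume $n_1,\dots,n_{L-1}\ge2$ and $\max(n_0,n_L)\ge2$. Then the entries of*

$$\rho(t)\operatorname{skew}\big(\dot U_lU_l^\top+\dot U_{l+1}^\top U_{l+1}\big),\qquad 1\le l\le L-1,$$

*form a complete family of conservation laws. The number of independent laws is*

$$N=\sum_{l=1}^{L-1}\left[\binom{n_l}{2}-\binom{(n_l-2n_{l-1}-2n_{l+1})_+}{2}\right].$$

These laws are the Noether charges of the rotations of the hidden layers. The theorem allows bottlenecks and arbitrarily wide layers. Some restriction on unit widths is necessary, since Marcotte et al. (2024) found additional charges when $n_{l-1}=n_{l+1}=1$.

Next, consider grouped-query attention with $n_G$ groups of $k$ heads,

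$$G(\theta,X)=\sum_{j=1}^{n_G}\sum_{i=1}^k\operatorname{softmax}\Big(\frac{XQ_i^j(K^j)^\top X^\top}{\sqrt{d_h}}\Big)XV^j(O_i^j)^\top .$$

All weight matrices lie in $\mathbb R^{d\times d_h}$, and $X$ ranges over sequences of every length. Multi-head attention is the case $k=1$.

**Corollary 9 (Attention).** *Let $2\le d_h\le d$. The strictly upper triangular entries of*

$$\rho(t)\operatorname{skew}\Big((\dot K^j)^\top K^j+\sum_i(\dot Q_i^j)^\top Q_i^j\Big),\qquad\rho(t)\operatorname{skew}\Big((\dot V^j)^\top V^j+\sum_i(\dot O_i^j)^\top O_i^j\Big)$$

*form a complete family of $n_Gd_h(d_h-1)$ independent conservation laws.*

Nguyen and Montúfar (2026) show that this layer has $2n_Gd_h^2$ independent symmetries but only $n_Gd_h(d_h+1)$ laws under gradient flow. The number of momentum laws is exactly the difference.

Finally, we treat rescalings. Let $\odot$ denote the entrywise product.

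**Proposition 10 (Rescaling symmetries).** *Let $\mathfrak t\subset\mathbb R^D$ be a subspace containing no coordinate axis. If $W_\theta^\perp\subset\{\lambda\odot\theta:\lambda\in\mathfrak t\}$ on a dense subset of $\Theta$, then every law is locally constant.*

This covers the path lifting of a ReLU network on any directed acyclic graph (Stock and Gribonval, 2023). Its outputs are the products of parameters along paths from an input or a bias to an output. Here $\mathfrak t$ consists of the vectors that sum to zero along every path, and it contains no axis if every parameter lies on a path. Since (2) involves only $W$, the conclusion holds for the ReLU network itself on any open set where its distribution agrees with that of its path lifting.

## 6 Conclusion

For deep linear networks, attention layers, and models with only rescaling symmetries, momentum training conserves nothing beyond the Noether charges. The octonion network shows that this is a property of these architectures. We have not classified the models for which it fails. Our results also leave out hidden layers of width one, scalar-to-scalar linear networks, and ReLU networks at parameters with hidden symmetries. Nesterov's iteration and adaptive methods are not covered by Proposition 2 and require a separate analysis.

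## A Proofs for Section 2

### A.1 Proof for Proposition 1

In the new variables, (1) reads $d\theta/ds=p$ and $dp/ds=-\rho^2\nabla\mathcal L_{\mathcal D}$. For every dataset, a solution passes through every state. Hence $h$ is conserved if and only if

$$\partial_sh+\langle p,\nabla_\theta h\rangle=\rho^2\langle\nabla_ph,\nabla\mathcal L_{\mathcal D}\rangle\qquad\text{for all }\mathcal D .$$

This follows from (2), because $\nabla\mathcal L_{\mathcal D}\in W$.

Conversely, take a single sample $(x,y)$. The right side equals $\rho^2\langle D_\theta G(\theta,x)\nabla_ph,\nabla_z\ell(G(\theta,x),y)\rangle$, and it cannot depend on $y$. Assumption 1 gives $D_\theta G(\theta,x)\nabla_ph=0$ for every $x$. Both equations in (2) follow. ∎

### A.2 Proof for Proposition 2

Put $s_k=(1-\beta^k)/(1-\beta)$, $p_k=\beta^{-k}(\theta_{k+1}-\theta_k)$ and $a_k=\theta_k-s_kp_k$. Then $\theta_k=a_{k-1}+s_kp_{k-1}$, and the iteration becomes

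$$(a_k,p_k)=(a_{k-1}-s_kX,\ p_{k-1}+X),\qquad X=-\eta\beta^{-k}\nabla\mathcal L_{\mathcal D_k}(\theta_k).$$

For the square loss, $X$ ranges over all of $W_{\theta_k}$ as the minibatch varies.

Write a discrete law in the coordinates $(a_k,p_k)$. Taking $X=0$ shows that every $h_k$ is the same function $H(a,p)$. Differentiating in $X$ gives

$$\big\langle\nabla_pH(a,p)-s\nabla_aH(a,p),\ \nabla G_i(a+sp,x)\big\rangle=0\qquad\text{for }s=s_1,s_2,\dots$$

The left side is analytic in $s\in\mathbb R$, and the $s_k$ converge, so it vanishes for all $s$. Thus $h(s,\theta,p)=H(\theta-sp,p)$ solves (2).

Conversely, a global solution of (2) satisfies

$$h(s_k,\theta_k,p_k)=h(s_k,\theta_k,p_{k-1})=h(s_{k-1},\theta_{k-1},p_{k-1}),$$

by the second and first equations respectively. ∎

### A.3 Proof for Proposition 3

We use the octonion identities $\langle wv,u\rangle=\langle v,\bar wu\rangle=\langle w,u\bar v\rangle$, $w(\bar wu)=|w|^2u$ and $|uv|=|u||v|$. They show that the $P_i$ are symmetric and satisfy $P_iP_j+P_jP_i=2\delta_{ij}I$. They also give $\langle\theta,P_i\theta\rangle=2\langle w_i,u\bar v\rangle$ for $i\ge1$. Hence $W_\theta=\operatorname{span}\{P_1\theta,\dots,P_8\theta\}$.

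The nine vectors $P_i\theta$ are orthogonal and have length $|\theta|$. If $R_\theta$ is their span, then

$$h(\theta,p)=|\theta|^2\operatorname{dist}(p,R_\theta)^2 .$$

So $h$ is nonconstant, since $9<16$, and $\nabla_ph\perp W_\theta$. Moreover,

$$h(\theta,\theta)=|\theta|^4-(|u|^2-|v|^2)^2-4|u\bar v|^2=0 .$$

Therefore $\theta\in R_\theta$ and $h(\theta,p+t\theta)=h(\theta,p)$. Since $h$ is symmetric in its two arguments, $h(\theta+tp,p)=h(\theta,p)$ as well. This proves (2).

An isometric symmetry satisfies $\langle P_i\theta,\xi\theta+c\rangle=0$ for all $\theta$ and $1\le i\le8$. Thus $c=0$ and $\xi$ commutes with $P_1,\dots,P_8$. Every nonempty product of distinct matrices among these eight anticommutes with one of them, and so has trace zero. The $256$ ordered products are therefore pairwise orthogonal, and they span $\mathbb R^{16\times16}$. It follows that $\xi$ is scalar. Being skew, it is zero. ∎

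## B Proof for Section 3

### B.1 Proof for Theorem 5

Define

$$\{F,H\}=\langle\nabla_\theta F,\nabla_pH\rangle-\langle\nabla_pF,\nabla_\theta H\rangle,\qquad TF=\langle p,\nabla_\theta F\rangle=\{F,|p|^2/2\}.$$

Say that a locally defined function $F(\theta,p)$ *commutes* if $\{F,h\}=0$ identically. Commuting functions are closed under the bracket, by the Jacobi identity. They are also closed under $T$. Indeed, $\partial_s+T$ is a derivation of the bracket and annihilates $h$, so

$$\{TF,h\}=(\partial_s+T)\{F,h\}.$$

The output functions commute by (2). Since $\{\psi,T\phi\}=\Gamma(\phi,\psi)$ for functions of $\theta$, every element of $\mathcal H$ commutes. This is the first claim. It implies that every basic function commutes near a regular parameter.

For the second claim, write $X=\nabla\psi(\theta)$ with $\psi\in\mathcal H$. The function $T^{k+1}\phi=\nabla^{k+1}\phi[p,\dots,p]$ commutes. Applying $\{\psi,\cdot\}$ to it $k$ times shows that

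$$F_k=\nabla^{k+1}\phi[\nabla\psi,\dots,\nabla\psi,p]$$

commutes. At a state where $\nabla_ph=0$, the identity $\{F_k,h\}=0$ becomes

$$\nabla^{k+1}\phi(\theta)[X,\dots,X,\nabla_\theta h]=0,\qquad k\geq 0 .$$

Summing the Taylor series of $\nabla\phi$ proves the claim.

For the third claim, consider the vector space of differentials of laws at the given state. The map $dh\mapsto\nabla_ph$ takes values in $S_\theta^\perp$. On its kernel, $\nabla_\theta h\in S_\theta^\perp$ by the second claim with $X=0$, and $\nabla_\theta h$ determines $\partial_sh$ by (2). The space therefore has dimension at most $2\dim S_\theta^\perp$. ∎

## C Proofs for Section 4

### C.1 Proof for Theorem 6

Put $E_t(\theta)=\theta+t\nabla\psi(\theta)$.

**Step 1. Composition with $E_t$ preserves globally defined basic functions.**

We claim that $\nabla^k\phi[\nabla\psi_1,\dots,\nabla\psi_k]$ is basic whenever $\phi,\psi_1,\dots,\psi_k$ are. For $k=1$ this is closure under $\Gamma$. The inductive step follows by polarization from the identity

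$$\nabla^{k+1}\phi[\nabla\chi,\dots,\nabla\chi]=\Gamma\big(\chi,\nabla^k\phi[\nabla\chi,\dots,\nabla\chi]\big)-\tfrac k2\nabla^k\phi[\nabla\chi,\dots,\nabla\chi,\nabla\Gamma(\chi,\chi)].$$

Now let $\phi$ be basic on $\mathbb R^D$, let $\theta$ be regular, and let $u\in S_\theta^\perp$. The function $t\mapsto\langle\nabla(\phi\circ E_t)(\theta),u\rangle$ is analytic on $\mathbb R$. By the claim, its Taylor series at zero vanishes. Hence $\phi\circ E_t$ is basic for every real $t$.

**Step 2. A countable set of exceptional times.**

Fix a regular parameter and $\phi_1,\dots,\phi_r\in\mathcal H$ whose gradients form a basis of $S$ near it. Let $\Lambda$ be a small connected piece of their joint level set through this parameter. Its tangent spaces are $S^\perp$, so basic functions are constant on $\Lambda$. In particular,

$$d(t)=\det\big[\Gamma(\phi_i\circ E_t,\phi_j\circ E_t)\big]_{i,j}$$

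does not depend on the point of $\Lambda$. It is analytic and $d(0)\ne0$, so its zero set $A$ is countable.

**Step 3. Invertibility outside $A$.**

Let $\theta\in\Lambda$, $M=\nabla^2\psi(\theta)$ and $t\notin A$. We show that $I+tM$ is invertible. The vectors

$$\nabla(\phi_i\circ E_t)(\theta)=(I+tM)\nabla\phi_i(E_t\theta)\tag{3}$$

form a basis of $S_\theta$. In particular, the $\nabla\phi_i(E_t\theta)$ are independent. We also have

$$(I+tM)\nabla\psi(\theta)=\nabla\psi(\theta)+\tfrac t2\nabla\Gamma(\psi,\psi)(\theta)\in S_\theta .$$

Whenever $I+tM$ is invertible, it follows that $\nabla\psi(\theta)\in\operatorname{span}_i\nabla\phi_i(E_t\theta)$. This excludes only finitely many $t$, so by continuity the inclusion holds for all $t\notin A$.

Choose a linear combination $\chi$ of the $\phi_i$ with $\nabla\chi(E_t\theta)=\nabla\psi(\theta)$. By Step 1, the function

$$|(\nabla\chi)\circ E_t-\nabla\psi|^2=\Gamma(\chi,\chi)\circ E_t-2\,\partial_t(\chi\circ E_t)+\Gamma(\psi,\psi)$$

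is constant on $\Lambda$. It vanishes at $\theta$, so $(\nabla\chi)\circ E_t=\nabla\psi$ on all of $\Lambda$.

Suppose $(I+tM)u=0$. Since $M$ is symmetric, (3) gives $u\perp S_\theta$, so $u$ is tangent to $\Lambda$. Differentiating the last identity along $u$ gives

$$Mu=\nabla^2\chi(E_t\theta)(I+tM)u=0 .$$

Hence $u=-tMu=0$.

**Step 4. Conclusion.**

By Step 3, the eigenvalues of $\nabla^2\psi$ on $\Lambda$ lie in the countable set $\{0\}\cup\{-1/t:t\in A\}$. The ordered eigenvalues are continuous and $\Lambda$ is connected, so they are constant on $\Lambda$. The same holds for their sum $\Delta\psi$. ∎

### C.2 Proof for Proposition 7

Orthogonality of $\nabla_ph$ to the gradient of a given output function extends by continuity from a dense set. Thus $G$ and the joint model $(g^1,\dots,g^k)$ have the same laws. These include the laws of each $g^j$.

Let $h$ be a law of $G$, and fix a state. Let all blocks except the $j$th move through this state along their free trajectories, on which $p$ is constant and $d\theta/ds=p$. The resulting function of $(s,\theta_j,p_j)$ solves (2) for $g^j$. On an open dense set of states, $(\nabla_{\theta_j}h,\nabla_{p_j}h)$ is therefore the gradient of a linear combination of the given laws of $g^j$.

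Sum these combinations over $j$. The sum has the same $\theta$- and $p$-gradients as $h$ at the state, and by (2) it has the same $s$-derivative. ∎

## D Proofs for Section 5

### D.1 Proof for Theorem 8

We use the following elementary fact twice.

**Lemma 11.** *Let $Y,Z$ be matrices of the same size. If $Z$ has full rank and $Z^\top Y$ is skew, then $Y=\xi Z$ for a skew matrix $\xi$.*

*Proof.* First, $\ker Z\subset\ker Y$. This is clear if $Z$ is injective. If $Z$ is surjective and $Zy=0$, then $Z^\top Yy=-Y^\top Zy=0$, so $Yy=0$. Hence $Zy\mapsto Yy$ is a well-defined linear map on $\operatorname{im}Z$. It sends every vector to an orthogonal one, so it extends to a skew map of the whole space. ∎

Transposing and reversing the layers preserves the metric and $W$, so we may assume $n_0\ge2$. The algebra $\mathfrak k=\bigoplus_{l=1}^{L-1}\mathfrak{so}(n_l)$ acts by the isometric symmetries

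$$(\xi\theta)_l=\xi_lU_l-U_l\xi_{l-1},\qquad\xi_0=\xi_L=0 .$$

The charges $\mu_\xi$ are the linear combinations of the entries listed in the theorem.

**Step 1. Separating the layers.**

We show that the following are basic:

$$U_1^\top U_1,\qquad U_LU_L^\top,\qquad|U_l|^2,\qquad\operatorname{tr}\big[(U_l^\top U_l)^2\big],\qquad|U_{l+1}U_l|^2 .\tag{4}$$

Here a matrix is called basic if its entries are. Let $\Phi=U_L\cdots U_1$, and let $\Delta_l$ be the Laplacian in the entries of $U_l$. We repeatedly use $\Delta_l|AU_lB|^2=2|A|^2|B|^2$ and its polarization.

For orthonormal $y,y'\in\mathbb R^{n_0}$, the basic function $\langle\Phi y,\Phi y'\rangle$ is annihilated by $\Delta_1$ and is quadratic in each layer. Applying $\Delta^{L-1}$ therefore gives a positive multiple of $q=\langle U_1y,U_1y'\rangle$. By Theorem 6, $q$ is basic. The pair $(y\pm y')/\sqrt2$ shows that $|U_1y|^2-|U_1y'|^2$ is basic, and so is $\Gamma(q,q)=|U_1y|^2+|U_1y'|^2$. Hence $U_1^\top U_1$ is basic.

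If $|U_j|^2$ is basic, then $\Delta_j$ preserves basic polynomials. Indeed, so does the Euler operator $\mathcal E_j=\frac12\Gamma(|U_j|^2,\cdot)$, and $\Delta\mathcal E_j-\mathcal E_j\Delta=2\Delta_j$.

Suppose now that $|U_1|^2,\dots,|U_l|^2$ are basic, with $l<L$. Then $\Delta_1,\dots,\Delta_l$ and $\Delta'=\sum_{j>l}\Delta_j$ preserve basic polynomials. The polynomial $(\Delta')^{L-l-1}\Delta_1\cdots\Delta_{l-1}|\Phi|^2$ is a positive multiple of

$$g=|U_{l+1}U_l|^2+|U_l|^2\sum_{j>l+1}\kappa_j|U_j|^2$$

for some constants $\kappa_j$. It follows that

$$g-\frac{|U_l|^2\Delta_lg}{2n_ln_{l-1}}=\operatorname{tr}(U_l^\top CU_l),\qquad C=U_{l+1}^\top U_{l+1}-\frac{|U_{l+1}|^2}{n_l}I,$$

is basic. Since $\operatorname{tr}C=0$, applying $\Delta_l^2$ to its square gives $16n_{l-1}|C|^2$.

Thus $|C|^2$ is basic. It is a nonnegative quartic in $U_{l+1}$, and it is nonzero because $n_l\ge2$. Its Laplacian is a quadratic form invariant under left and right orthogonal transformations, hence a multiple of $|U_{l+1}|^2$. The multiple is nonzero, because $\Delta^2$ of a homogeneous quartic is a positive multiple of its mean on the unit sphere.

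Therefore $|U_{l+1}|^2$ is basic. The expressions for $\operatorname{tr}(U_l^\top CU_l)$ and $|C|^2$ now show that $|U_{l+1}U_l|^2$ and $\operatorname{tr}[(U_{l+1}^\top U_{l+1})^2]$ are basic. This completes the induction. Finally, $\Delta_1\cdots\Delta_{L-1}(\Phi\Phi^\top)$ is a positive multiple of $U_LU_L^\top$. This proves (4).

**Step 2. Computing $S^\perp$.**

Write the thin singular value decompositions and the overlaps of adjacent singular vectors as

$$U_l=\sum_i\sigma_i^l\,e_i^l(f_i^l)^\top,\qquad c_{ij}^l=\langle e_i^l,f_j^{l+1}\rangle .$$

Call $\theta$ *generic* if it is regular and the following hold:

- each $U_l$ has full rank and distinct singular values;
- every $c_{ij}^l$ is nonzero;
- for each hidden layer $l$, the matrix whose columns are the $e_i^l$ and the $f_j^{l+1}$ has full rank.

These conditions define an open dense set, since the singular frames can be rotated independently. Near a generic parameter, the singular values and vectors can be chosen analytically.

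For a fixed layer, put $\pi_k=\operatorname{tr}[(U_l^\top U_l)^k]$. Since $\Gamma(\pi_2,\pi_k)=8k\pi_{k+1}$, all $\pi_k$ are basic. So are the singular values, which are locally analytic functions of them. Moving along $\nabla\sigma_i^l=e_i^l(f_i^l)^\top$ changes $\sigma_i^l$ and leaves all other singular data fixed. Differentiating

$$|U_{l+1}U_l|^2=\sum_{i,j}\big(\sigma_i^l\sigma_j^{l+1}c_{ij}^l\big)^2$$

along $\nabla\sigma_i^l$ and $\nabla\sigma_j^{l+1}$ therefore shows that each $c_{ij}^l$ is basic.

A direction $u\in S_\theta^\perp$ thus preserves the singular values to first order. It fixes the $f_i^1$ and the $e_i^L$, by (4). In each hidden layer it preserves the Gram matrix of the vectors $e_i^l,f_j^{l+1}$, so by Lemma 11 it moves them by a single skew matrix $\xi_l$. Hence $u=\xi\theta$. Conversely, Theorem 5 applied to $\mu_\xi$ gives $\xi\theta\in S^\perp_\theta$. We conclude that

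$$S_\theta^\perp=\mathfrak k\theta\qquad\text{for generic }\theta .\tag{5}$$

**Step 3. The rotation attached to a law.**

Let $h$ be a law defined near a state with generic $\theta$. Translate $s$ so that this state is $(0,\theta,p)$. Put

$$\theta(s)=\theta+sp,\qquad J(s)=\nabla_ph(s,\theta(s),p).$$

Differentiating the first equation of (2) in $p$ and in $\theta$ shows that $J$ is affine in $s$, with $J'=-\nabla_\theta h$.

By Theorem 5 and (5), we can write $J(s)=\xi(s)\theta(s)$ for small $s$, with $\xi(s)\in\mathfrak k$. We may take $\xi(s)$ smooth, since $\xi\mapsto\xi\theta(s)$ has constant rank. Let $R_l=\operatorname{im}U_l+\operatorname{im}U_{l+1}^\top$. We claim that, for every small $s$ and every hidden layer,

$$\xi_l'(s)R_l(s)\perp R_l(s).\tag{6}$$

Fix $s$ and suppress it from the notation. At this state, the law $h-\mu_\xi$ has zero $p$-gradient, and its $\theta$-gradient is $-w$, where

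$$w=J'-\xi p=\xi'\theta .$$

Changes of singular values lie in $S_\theta$. By the second part of Theorem 5, the derivative of $c_{ij}^l$ along the fixed vector $w$ vanishes at every nearby parameter with the same singular vectors as $\theta$.

At such a parameter, let $a$ and $b$ be the vectors of singular values of layers $l$ and $l+1$. Put $w_{ki}=(e_k^l)^\top w_lf_i^l$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{im}U_l)^\perp$. First-order perturbation of the eigenvectors of $U_lU_l^\top$ gives the derivative of $e_i^l$ along $w$:

$$\delta e_i^l(a)=\frac{\Pi w_lf_i^l}{a_i}+\sum_{k\ne i}\frac{a_iw_{ki}+a_kw_{ik}}{a_i^2-a_k^2}\,e_k^l .\tag{7}$$

The derivative $\delta f_j^{l+1}(b)$ has the same form and depends only on $b$. On an open set of pairs $(a,b)$ we have

$$\langle\delta e_i^l(a),f_j^{l+1}\rangle+\langle e_i^l,\delta f_j^{l+1}(b)\rangle=0 .$$

The first term is thus constant in $a$. It is also homogeneous of degree $-1$, so it is the zero rational function. Its residues at $a_k=\pm a_i$ vanish, and $c_{kj}^l\ne0$, so $w_{ki}=w_{ik}=0$ for $k\neq i$.

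Consequently $\delta e_i^l$ is orthogonal to every $f_j^{l+1}$ and, by (7), to every $e_k^l$. At the original parameter, $w=\xi'\theta$ gives $\delta e_i^l=\xi_l'e_i^l$. Hence $\xi_l'e_i^l\perp R_l$. The same argument applied to $U_{l+1}^\top$ gives $\xi_l'f_j^{l+1}\perp R_l$. This proves (6).

**Step 4. The rotation can be chosen constant.**

Call a hidden layer *wide* if $n_l>n_{l-1}+n_{l+1}$. If layer $l$ is not wide, then $R_l=\mathbb R^{n_l}$, and (6) shows that $\xi_l$ is constant. After subtracting a Noether charge from $h$, we may assume $\xi_l=0$ for all such layers.

Let layer $l$ be wide. Two adjacent layers cannot both be wide, so $\xi_{l-1}=\xi_{l+1}=0$. Write

$$Z(s)=[\,U_l(s),\ U_{l+1}(s)^\top\,]=A+sB .$$

The corresponding block of $J(s)$ is $\xi_l(s)Z(s)$. It is affine in $s$, so it equals $\hat A+s\hat B$, with

$$\hat A=\xi_l(0)A,\qquad\hat B=\xi_l(0)B+\xi_l'(0)A .$$

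The matrix $(A+sB)^\top(\hat A+s\hat B)$ is skew for all small $s$. Hence $A^\top\hat A$ and $B^\top\hat B$ are skew. By (6),

$$\hat A^\top B+A^\top\hat B=A^\top\xi_l'(0)A=0 .$$

Together these say that $[A,B]^\top[\hat A,\hat B]$ is skew.

Restrict to the open dense set of states where $[A,B]$ has full rank for every wide layer. Lemma 11 gives a skew matrix $\xi_l^*$ with $[\hat A,\hat B]=\xi_l^*[A,B]$. Set $\xi_l^*=0$ on the other layers. Distinct wide layers involve disjoint weight matrices, so

$$\nabla_ph=J(0)=\xi^*\theta,\qquad\nabla_\theta h=-J'(0)=-\xi^*p,\qquad\partial_sh=\langle p,\xi^*p\rangle=0 .$$

Thus $dh=d\mu_{\xi^*}$ at the given state.

**Step 5. Counting.**

At such a state, $d\mu_\xi=0$ if and only if $\xi\theta=\xi p=0$. Since the singular values are simple, $\xi\theta=0$ means that each $\xi_l$ vanishes on $R_l$. In particular, $\xi_l=0$ unless layer $l$ is wide. For a wide layer, the two conditions say that $\xi_l[A,B]=0$. The rank of $[A,B]$ is $\min(n_l,2n_{l-1}+2n_{l+1})$, so this leaves

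$$\binom{(n_l-2n_{l-1}-2n_{l+1})_+}{2}$$

free parameters. Subtracting these from $\dim\mathfrak k$ gives the constant rank $N$. With Step 4, this proves completeness. ∎

### D.2 Proof for Corollary 9

Stack the matrices $Q_i^j$ vertically into $Q^j$, and the $O_i^j$ into $O^j$. We use the following result of Nguyen and Montúfar (2026, Section 5). Suppose that at some parameter all weight matrices have full rank and the products $Q_i^j(K^j)^\top$ are pairwise distinct. Then two parameters in a small neighborhood define the same function if and only if they have the same products $Q^j(K^j)^\top$ and $V^j(O^j)^\top$ for every $j$.

Wherever $\dim W$ is maximal, the constant rank theorem identifies $W^\perp$ with the tangent space to the set of functionally equivalent parameters. The same is true for the joint model formed by these $2n_G$ products. On an open dense set, the two models therefore have the same distribution $W$.

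Each product is a two-layer linear network with hidden width $d_h$ and outer dimensions $d$ and $kd$. By Theorem 8, its $\binom{d_h}2$ charges are independent and complete. Proposition 7 finishes the proof. ∎

### D.3 Proof for Proposition 10

Since $\mathfrak t$ contains no coordinate axis, $\mathfrak t^\perp$ lies in no coordinate hyperplane. Choose $m\in\mathfrak t^\perp$ with no zero entry. On the set where all $\theta_i\ne0$, the function $\phi_0=\sum_im_i\log|\theta_i|$ is invariant under the rescalings in $\mathfrak t$. Its gradient lies in $W$ on a dense set, so $\phi_0$ is basic.

Put $z_i=m_i/\theta_i^2$ and $\phi_k=\sum_im_iz_i^k$ for $k\ge1$. Direct calculation gives

$$\Gamma(\phi_0,\phi_0)=\phi_1,\qquad\Gamma(\phi_0,\phi_k)=-2k\,\phi_{k+1}.$$

Hence every $\phi_k$ is basic. By the Vandermonde determinant, $\nabla\phi_1,\dots,\nabla\phi_D$ are independent wherever the $z_i$ are distinct. Thus $S_\theta=\mathbb R^D$ on a dense set. By the third part of Theorem 5, every law has zero differential at the states over this set, and by continuity everywhere. ∎
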